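# Covariance statistics of random linear networks, one neuron at a time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dispersion of covariances in a random neural network measures its distance to instability. Dahmen, Grün, Diesmann and Helias derived this relation by a saddle-point approximation, assuming self-averaging. Here we prove it, together with self-averaging, by adding neurons one at a time, which turns the first two traces of the covariance matrix into telescoping sums. The proof uses only linear algebra, elementary probability and Burkholder's inequality. It applies to large linear networks driven by uncorrelated noise of uniform strength. The weights are independent and identically distributed with bounded standardized moments, the bulk radius is fixed below one, and the population feedback stays away from one. The predicted means and the dispersion of cross-covariances hold for all such weights. The predicted dispersion of variances holds for Gaussian weights and in general needs a kurtosis term, which we determine.

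---

A network with random connections loses linear stability when the connections become sufficiently heterogeneous [1]. The approach to this point is visible in the joint fluctuations of its neurons. For linearized dynamics with connectivity $W$ and uncorrelated noise of strength $D>0$, the time-integrated covariances are [2]

$$c=D\,(1-W)^{-1}(1-W^{\mathrm T})^{-1}.\tag{1}$$

Dahmen et al. [3] calculated the mean and dispersion of the entries of $c$ and used them to infer the operating point of motor cortex. Their derivation neglects fluctuations of a determinant, truncates a cumulant expansion, and expands auxiliary fields around a source-dependent saddle point.

Other routes have since been found. Replicas extend the calculation to structured networks [4], and a two-site cavity expansion gives a short formal derivation for cross-covariances [5]. Both leave their errors uncontrolled. Random matrix methods yield the limiting spectrum of $c$ and its moments [6, 7]. These moments can be justified by expanding Eq. (1) in powers of $W$, counting paths, and bounding the remainder with the Bai–Yin theorem on norms of matrix powers [8]. Pairings are also counted in a recent analysis of covariance spectra near the instability [9]. The limiting spectrum, however, determines neither the mean cross-covariance nor the dispersion of the variances.

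We obtain all four statistics from the formula for the inverse of a bordered matrix. The model is the one for which Ref. [3] derives its theory:

$$W_{ij}=\mu+\sigma\xi_{ij},\qquad \sigma^2=\lambda^2/N,\qquad 1\le i,j\le N .$$

The real variables $\xi_{ij}$ are independent and identically distributed, with mean $0$, variance $1$ and excess kurtosis $\kappa=\mathbb E\xi^4-3$. Each of their moments is bounded uniformly in $N$. The parameter $\lambda$ is the bulk radius, called $\lambda_{\max}$ in Ref. [3]. We write $\overline{c_{ij}}$ and $\overline{\delta c_{ij}^2}$ for the empirical mean and variance within one network, taken over the diagonal entries if $i=j$ and over the off-diagonal entries if $i\ne j$.

**Theorem.** *Fix $0<\lambda<1$, let $\mu=\mu_N$ satisfy $\liminf|1-N\mu|>0$, and put $D_\lambda=D/(1-\lambda^2)$. As $N\to\infty$, the matrix $1-W$ is invertible with probability tending to one, and*

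$$\overline{c_{ii}}=D_\lambda+o(N^{-1/2}),\qquad 
\overline{c_{ij}}=\frac{D_\lambda}{N}\left[\frac1{(1-N\mu)^2}-1+o(1)\right]\quad(i\neq j),\tag{2}$$

$$\overline{\delta c_{ij}^2}=\frac{D_\lambda^2}{N}\left[(1+\delta_{ij})\left(\frac1{(1-\lambda^2)^2}-1\right)+\delta_{ij}\,\kappa\lambda^4+o(1)\right].\tag{3}$$

*The error terms are meant in probability. The same formulas give the mean and variance of a fixed entry across realizations, conditioned on an event whose probability tends to one.*

The condition on $\mu$ only excludes the pole of Eq. (2). It admits every $\mu\le0$, including the inhibition-dominated regime $\mu\sim-1/\sqrt N$.

Equation (2) is Eq. (2) of Ref. [3], written entrywise to leading order. Equation (3) is the square of their Eq. (3) whenever $i\neq j$ or $\kappa=0$. In the remaining case the original formula needs the correction shown. For example, independent Bernoulli connections with probability $0.1$ have $\kappa\approx5.1$. The inference of the operating point is unaffected. With $\Delta^2=\overline{\delta c_{ij}^2}/\overline{c_{ii}}^{\,2}$ for $i\ne j$, the theorem gives

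$$\sqrt{1-\sqrt{\frac1{1+N\Delta^2}}}\;\longrightarrow\;\lambda\qquad\text{in probability.}\tag{4}$$

To see the mechanism, set $\mu=0$ and $D=1$, and let $C_n$ be the covariance matrix of the network formed by the first $n$ neurons alone. Put $b_n=1+\sigma^2\operatorname{tr}C_n$ and $S_n=\operatorname{tr}C_n^2$. Up to a martingale difference and negligible errors, adding a neuron has the effect

$$\frac1b\;\longmapsto\;\frac1b-\sigma^2,\qquad\qquad \frac S{b^4}\;\longmapsto\;\frac S{b^4}+1 .$$

After $N$ steps, $b\approx1/(1-\lambda^2)$ and $S\approx Nb^4$. The last neuron has variance close to $b$, and any neuron could have come last. The squared cross-covariances therefore sum to about $N(b^4-b^2)$, which is Eq. (3) for $i\ne j$. The remaining statistics follow from a closer look at the last step.

The proof is short because $S$ bounds all the errors in its own recursion. The induction that computes the traces thus also proves that the inverse exists and is not too large. It needs no saddle point, path counting, limiting spectral law, comparison with Gaussian weights, or prior bound on eigenvalues or singular values.

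The ingredients have precedents. Adding a unit is the idea of the cavity method, and Ref. [5] is the closest earlier derivation. Schur complements, bounds on quadratic forms and the notation $\prec$ are standard in random matrix theory, and Lemma 2 is a weak form of the fluctuation averaging used there [10]. Matrices are grown by rows and columns to control singular values in Ref. [11], and following a random process through its mean increments is the differential equation method [12]. Limit laws for the response to uniform input go back to Geman and Hwang [13]. Fourth cumulants are known to affect diagonal entries in other ensembles [14]. Our contribution is the self-bounding recursion for the two traces and the complete proof built on it.

Finally, the theorem concerns homogeneous networks at fixed $\lambda<1$. It makes no claim about $\lambda\to1$ jointly with $N$, or about the structured and spiking networks that Ref. [3] examines numerically.

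---

# Supplementary Materials

## I. Covariance statistics from network growth

By scaling we take $D=1$, and we write $d=1/(1-\lambda^2)$. We work with the centered connectivity $J_{ij}=\sigma\xi_{ij}$ and restore $\mu$ in Section F.

### A. Moment bounds

We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $\|X\|_r=(\mathbb E|X|^r)^{1/r}$ for $r\ge2$. Implicit constants may depend on $r$, $\lambda$ and the moment bounds of $\xi$.

An event has *overwhelming probability* if it fails with probability $O(N^{-L})$ for every $L$. We write $X\prec Y$, or $X=O_\prec(Y)$, if for every $\varepsilon>0$ the bound $|X|\le N^\varepsilon Y$ has overwhelming probability. Such bounds can be added and multiplied. Ours are uniform in all indices, so they hold for all indices simultaneously. By Markov's inequality, $\|X/Y\|_r=O(1)$ for all $r$ implies $X\prec Y$.

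Burkholder's inequality [15], followed by the triangle inequality in $L^{r/2}$, states that martingale differences $M_k$ obey

$$\Big\|\sum_kM_k\Big\|_r\le K_r\Big\|\Big(\sum_kM_k^2\Big)^{1/2}\Big\|_r\le K_r\Big(\sum_k\|M_k\|_r^2\Big)^{1/2},\tag{5}$$

where $K_r$ depends only on $r$. Let all entries of the vectors $u,v$ be independent copies of $\sigma\xi$. For a fixed vector $a$ and a fixed matrix $B$,

$$\|u^{\mathrm T}a\|_r=O(\sigma|a|),\qquad 
\|u^{\mathrm T}Bu-\sigma^2\operatorname{tr}B\|_r+\|u^{\mathrm T}Bv\|_r=O(\sigma^2|B|).\tag{6}$$

The first bound is immediate from Eq. (5). For the quadratic form, apply Eq. (5) and the first bound to the differences $B_{kk}(u_k^2-\sigma^2)+u_k\sum_{j<k}(B_{jk}+B_{kj})u_j$. The bilinear form is a quadratic form in $(u,v)$. Summing the variances of the same differences gives, for symmetric $B$,

$$\operatorname{Var}(u^{\mathrm T}Bu)=\sigma^4\Big(2|B|^2+\kappa\sum_kB_{kk}^2\Big).\tag{7}$$

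### B. Addition of one neuron

Let $J_n$ be the upper left $n\times n$ block of $J$, and define

$$G_n=(1-J_n)^{-1},\qquad C_n=G_nG_n^{\mathrm T},\qquad b_n=1+\sigma^2\operatorname{tr}C_n,\qquad S_n=|C_n|^2 .$$

Call stage $n$ *regular* if $G_n$ exists and $S_n\le2d^4N$. Stage $0$ is regular, with $b_0=1$ and $S_0=0$.

In this section we condition on a regular $J_n$ with $n<N$. All estimates are uniform in $n$ and $J_n$. We drop the index $n$ and write $+$ for $n+1$. The new weights $u,v,w$ in

$$J_{n+1}=\begin{pmatrix}J_n&v\\u^{\mathrm T}&w\end{pmatrix}$$

are independent of $J_n$. Set

$$p=\binom{Gv}{1},\quad q=\binom{G^{\mathrm T}u}{1},\quad z=\binom{Cu}{0},\quad h=w+u^{\mathrm T}Gv,\quad g=\frac1{1-h},\quad\gamma=g^2|q|^2 .$$

If $h\ne1$, then $G_+$ exists. With $G$ and $C$ padded by zeros, block inversion gives

$$G_+=G+g\,pq^{\mathrm T},\qquad C_+=C+g\,(pz^{\mathrm T}+zp^{\mathrm T})+\gamma\,pp^{\mathrm T}.\tag{8}$$

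In particular, the last diagonal entry of $C_+$ is $\gamma$. Taking the trace and the squared norm yields the exact identities

$$\begin{aligned}
b_+-b&=\sigma^2\big(2g\,p^{\mathrm T}z+\gamma|p|^2\big),\\
S_+-S&=4g\,p^{\mathrm T}Cz+2\gamma\,p^{\mathrm T}Cp+2g^2|p|^2|z|^2+\gamma^2|p|^4\\
&\quad+2g^2(p^{\mathrm T}z)^2+4g\gamma|p|^2\,p^{\mathrm T}z .
\end{aligned}\tag{9}$$

Each scalar product here is, up to a constant, a form in $u,v$ whose matrix is an alternating product of $G$ and $G^{\mathrm T}$. If $s_i$ are the singular values of $G$, such a product of $k\ge2$ factors has norm

$$\Big(\sum_is_i^{2k}\Big)^{1/2}\le S^{k/4}=O(N^{k/4}).$$

Moreover $|G|^2=\operatorname{tr}C\le\sqrt{NS}=O(N)$, so $1\le b=O(1)$. Equation (6) therefore gives the following table.

| Quantity | Matrix | Mean | Order of the deviation in every $L^r$ |
|---|---|---|---|
| $h$ | $G$ | $0$ | $N^{-1/2}$ |
| $p^{\mathrm T}p,\ q^{\mathrm T}q$ | $G^{\mathrm T}G,\ C$ | $b$ | $N^{-1/2}$ |
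| $p^{\mathrm T}z$ | $G^{\mathrm T}C$ | $0$ | $N^{-1/4}$ |
| $p^{\mathrm T}Cp,\ z^{\mathrm T}z$ | $G^{\mathrm T}CG,\ C^2$ | $\sigma^2S$ | $1$ |
| $p^{\mathrm T}Cz$ | $G^{\mathrm T}C^2$ | $0$ | $N^{1/4}$ |

Hence $G_+$ exists with overwhelming probability, $g=1+O_\prec(N^{-1/2})$, and $\gamma=b+O_\prec(N^{-1/2})$. We collect the fluctuations of the last two rows in

$$M=b^{-4}\Big[4\,p^{\mathrm T}Cz+2b\,\big(p^{\mathrm T}Cp+|z|^2-2\sigma^2S\big)\Big],$$

which has mean zero and satisfies $\|M\|_r=O(N^{1/4})$. Equation (9) becomes

$$b_+=b\,\big(1+\sigma^2b+O_\prec(N^{-5/4})\big),\qquad 
S_+=S\,(1+4\sigma^2b)+b^4(1+M)+O_\prec(N^{-1/4}).$$

In particular $b_+-b\prec N^{-1}$. Since $b_+^4=b^4\big(1+4\sigma^2b+O_\prec(N^{-5/4})\big)$ and $S=O(N)$, we obtain

$$\frac1{b_+}=\frac1b-\sigma^2+O_\prec(N^{-5/4}),\qquad 
\frac{S_+}{b_+^4}=\frac S{b^4}+1+M+O_\prec(N^{-1/4}).\tag{10}$$

### C. Telescoping sums

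**Lemma 1.** *With overwhelming probability all stages are regular. Uniformly in $1\le i\le n\le N$,*

$$\frac1{b_n}=1-n\sigma^2+O_\prec(N^{-1/4}),\qquad 
\frac{S_n}{b_n^4}=n+O_\prec(N^{3/4}),\qquad 
(C_n)_{ii}=b_n+O_\prec(N^{-1/2}).$$

*Proof.* Let $M_n$ be the variable $M$ of stage $n$ if that stage is regular, and $0$ otherwise. These are martingale differences, so $\sum_{k<n}M_k\prec N^{3/4}$ by Eq. (5).

Fix $0<\varepsilon<1/4$. With overwhelming probability, this bound holds for all $n$ and Eq. (10) holds at every regular stage $n<N$, each with the factor $N^\varepsilon$. On this event, suppose that stages $0,\dots,n-1$ are regular. Then $G_n$ exists, and summing Eq. (10) gives

$$\big|1/b_n-(1-n\sigma^2)\big|\le N^{-1/4+\varepsilon},\qquad \big|S_n/b_n^4-n\big|\le2N^{3/4+\varepsilon}.$$

As $1-n\sigma^2\ge1/d$, it follows that $S_n\le(d^4+o(1))N$, uniformly in $n$. For large $N$, stage $n$ is thus regular as well. Induction proves regularity and the first two estimates.

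The third estimate holds for $i=n$, because that entry equals $\gamma$. It holds for every $i$, because relabeling the first $n$ neurons preserves $b_n$ and the law of $J_n$. ∎

At $n=N$ the lemma already gives the second moment of the cross-covariances:

$$\frac1N\sum_{i\ne j}(C_N)_{ij}^2=\frac{S_N}N-\frac1N\sum_i(C_N)_{ii}^2=d^4-d^2+O_\prec(N^{-1/4}).\tag{11}$$

### D. Averages over neurons from the last neuron

From here on, limits and the symbols $o$ and $O$, when applied to random variables, are meant in probability. Let $\mathbb E'$ denote the expectation given $J_{N-1}$.

**Lemma 2.** *Let $Z_1,\dots,Z_N$ be exchangeable, with*

$$Z_N=\zeta+O_\prec(N^{-1/4}),\qquad Z_1=\zeta'+O_\prec(N^{-1/4}),\tag{12}$$

*where $\|\zeta\|_r=O(1)$ for all $r$ and $\zeta'$ is a function of $J_{N-1}$. Let $k\in\{1,2\}$. If $\mathbb E'\zeta^k=m+O_\prec(N^{-1/4})$ with $m$ bounded and nonrandom, then $\frac1N\sum_iZ_i^k=m+o(1)$.*

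*Proof.* We have $Z_N\prec1$. Exchangeability gives $Z_1\prec1$, and hence $\zeta'\prec1$. Equation (12) therefore also holds for $Z_i^k-m$, $\zeta^k-\mathbb E'\zeta^k$ and $\zeta'^k-m$. So we may assume $k=1$, $m=0$ and $\mathbb E'\zeta=0$.

Clip $\zeta'$ and all $Z_i$ to the interval $[-N^{1/8},N^{1/8}]$. With overwhelming probability this changes nothing. The two errors in Eq. (12) now have $L^4$ norm $O(N^{1/8})$, and they are at most $N^{-1/5}$ with overwhelming probability. By the Cauchy–Schwarz inequality their $L^2$ norms are $O(N^{-1/5})$. Since $\mathbb E[\zeta'\zeta]=0$,

$$\mathbb E[Z_1Z_N]=\mathbb E[Z_1(Z_N-\zeta)]+\mathbb E[(Z_1-\zeta')\zeta]=O(N^{1/8-1/5}).$$

Hence $\mathbb E\big(\frac1N\sum_iZ_i\big)^2\le N^{-3/4}+|\mathbb E[Z_1Z_N]|\to0$. ∎

### E. Variances and population response

We use the notation of Section B with $n=N-1$. A variable is set to $0$ if an inverse in its definition does not exist, and $\zeta$ is set to $0$ if stage $N-1$ is not regular. By Lemma 1 these conventions affect no estimate.

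Equation (6), together with $(C^2)_{11}\le\sqrt S\,C_{11}$ and $C_{11}\prec1$, bounds the influence of the last neuron on the first:

$$p_1\prec\sigma\sqrt{C_{11}}\prec N^{-1/2},\qquad z_1\prec\sigma\sqrt{(C^2)_{11}}\prec N^{-1/4}.\tag{13}$$

*Variances.* Take $Z_i=\sqrt N\,\big((C_+)_{ii}-b_+\big)$ and put $f=u^{\mathrm T}Cu-\sigma^2\operatorname{tr}C$. By Eqs. (8) and (13),

$$(C_+)_{NN}=\frac{b+f}{(1-h)^2}=b+2bh+f+O_\prec(N^{-1}),$$

$$(C_+)_{11}-C_{11}=2gp_1z_1+\gamma p_1^2\prec N^{-3/4}.$$

As $b_+-b\prec N^{-1}$, Eq. (12) holds with $\zeta=\sqrt N(2bh+f)$ and $\zeta'=\sqrt N(C_{11}-b)$. By the table, $\zeta$ has bounded moments and $\mathbb E'\zeta=0$.

We have $\mathbb E'h^2=\sigma^2+\sigma^4|G|^2=\sigma^2b$. Also $\mathbb E'[hf]=0$, because $h$ has mean zero given $u$. Equation (7) and Lemma 1 then give

$$\begin{aligned}\mathbb E'\zeta^2&=4\lambda^2b^3+\frac{\lambda^4}N\Big(2S+\kappa\sum_iC_{ii}^2\Big)\\
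&=4\lambda^2d^3+2\lambda^4d^4+\kappa\lambda^4d^2+O_\prec(N^{-1/4}).\end{aligned}$$

Since $\lambda^2d=d-1$, the first two terms add up to $2(d^4-d^2)$. By the definition of $b_+$, the average of the $Z_i$ is $\sqrt N\,\big(\overline{(C_N)_{ii}}/d-1\big)$. Lemma 2 with $k=1$ and $k=2$ thus yields

$$\overline{(C_N)_{ii}}=d+o(N^{-1/2}),\qquad 
\sum_i\Big((C_N)_{ii}-\overline{(C_N)_{ii}}\Big)^2=2(d^4-d^2)+\kappa\lambda^4d^2+o(1).\tag{14}$$

*Population response.* Let $e$ be the vector of ones, and define $y=Ge$ and $\beta=(1+\sigma^2|y|^2)^{1/2}$, and likewise $y_+$ and $\beta_+$. By Eq. (8),

$$y_+=y+g\eta\,p,\qquad\eta=1+u^{\mathrm T}y .$$

Here $\mathbb E'\eta=1$ and $\mathbb E'\eta^2=\beta^2$, and $\eta/\beta$ has bounded moments by Eq. (6). The triangle inequality gives $|\beta_+-\beta|\le\sigma|g\eta||p|\prec N^{-1/2}\beta$.

For $\alpha\in\{0,1\}$, take $Z_i=((y_+)_i-\alpha)/\beta_+$. Since $(y_+)_N=g\eta$,

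$$Z_N=\zeta+O_\prec(N^{-1/2}),\qquad\zeta=(\eta-\alpha)/\beta .$$

By exchangeability all $Z_i\prec1$. With Eq. (13) this gives the other half of Eq. (12):

$$\zeta':=\frac{y_1-\alpha}\beta=Z_1\frac{\beta_+}\beta-gp_1\frac\eta\beta=Z_1+O_\prec(N^{-1/2}).$$

Lemma 2 with $\alpha=0$ and $k=2$ shows that $\rho=|y_+|^2/N$ satisfies $\rho/(1+\lambda^2\rho)\to1$. Hence $\rho\to d$ and $\beta_+^2\to d$. With $\alpha=1$ and $k=1$, it shows that the average entry of $y_+$ tends to $1$.

From now on $G$, $C$ and $y=Ge$ refer to stage $N$, and $x=G^{\mathrm T}e$. Since $J^{\mathrm T}$ has the law of $J$, the vector $x$ has the law of $y$. We have proved

$$\bar y:=\frac{e^{\mathrm T}Ge}N\to1,\qquad\frac{|x|^2}N\to d,\qquad\frac{|y|^2}N\to d,\qquad\max_i|y_i|=o(N^{1/4}),\tag{15}$$

where the last bound follows from $Z_i\prec1$.

### F. Moments of covariances at nonzero mean connectivity

The full connectivity is $W=J+\mu ee^{\mathrm T}$. By assumption $N\mu/(1-N\mu)$ is bounded for large $N$, so Eq. (15) gives $(1-N\mu\bar y)/(1-N\mu)\to1$. With probability tending to one, $1-W$ therefore has the inverse

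$$(1-W)^{-1}=G+\theta\,yx^{\mathrm T},\qquad\theta=\frac\mu{1-N\mu\bar y}=O(N^{-1}).\tag{16}$$

It follows that $e^{\mathrm T}(1-W)^{-1}=x^{\mathrm T}/(1-N\mu\bar y)$, and hence

$$\frac1N\sum_{i,j}c_{ij}=\frac{|x|^2}{N(1-N\mu\bar y)^2}=\frac d{(1-N\mu)^2}+o(1).\tag{17}$$

Multiplying Eq. (16) by its transpose gives

$$c=C+yt^{\mathrm T}+ty^{\mathrm T},\qquad t=\theta\,Gx+\tfrac12\theta^2|x|^2y .$$

As $|Gx|\le S_N^{1/4}|x|=O(N^{3/4})$, we have $|t|=O(N^{-1/4})$. Thus, by Eq. (15),

$$|\operatorname{diag}(c-C)|\le2|t|\max_i|y_i|=o(1),\qquad|c-C|\le2|t||y|=o(\sqrt N).$$

By the first bound and the triangle inequality, both parts of Eq. (14) hold with $c$ in place of $C_N$. These are Eqs. (2) and (3) for $i=j$. Subtracting $\overline{c_{ii}}$ from Eq. (17) and dividing by $N-1$ gives Eq. (2) for $i\ne j$. By the second bound, Eq. (11) also holds with $c$ in place of $C_N$. Since the squared mean cross-covariance is $O(N^{-2})$, this is Eq. (3) for $i\ne j$.

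It remains to pass from one network to the ensemble. Choose $\varepsilon_N\to0$ so slowly that the following event has probability tending to one: $1-W$ is invertible, and the four errors in Eqs. (2) and (3) are at most $\varepsilon_N$ on their stated scales. This event is invariant under relabeling of the neurons. Conditioned on it, a fixed entry therefore satisfies

$$\mathbb E\,c_{ij}=\mathbb E\,\overline{c_{ij}},\qquad\operatorname{Var}c_{ij}=\mathbb E\,\overline{\delta c_{ij}^2}+\operatorname{Var}\overline{c_{ij}},$$

and the last term is $o(1/N)$ by Eq. (2). This completes the proof of the theorem. ∎

Some conditioning is necessary for the ensemble statement. Applied to $W$, Eq. (8) gives $c_{NN}\ge(1-h)^{-2}$. For Gaussian weights, $h$ is a nondegenerate Gaussian variable given all entries except $W_{NN}$, so the unconditioned mean of $c_{NN}$ is infinite at every $N$.
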